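# Safety Needs Hindsight: Constrained Offline RL from Black-Box Regression at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Practical methods for constrained offline reinforcement learning (RL) combine a generative model of the behavioral policy with critics fitted by regression. Each component is accurate only on average over the data. We determine when this is enough for safety if the data cover just one good policy. The answer depends on the direction of the regressions. With critics that predict the future, any method must give up safety or reward unless its resources or its accuracy are exponential in the horizon, even if its behavior model is exact. Adding regressions that predict the past removes this barrier. We give a reduction to arbitrary regression learners that never exceeds the cost budget and is $\varepsilon$-competitive with every policy of concentrability at most $C$ and cost margin $\varepsilon$. For learners of complexity $d$ it uses $\widetilde O(\mathrm{poly}(H)\,Cd/\varepsilon^2)$ trajectories, which is optimal in $C$ and $\varepsilon$. In Block MDPs, it makes offline RL under single-policy coverage polynomial-time equivalent to ordinary realizable regression.

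## 1 Introduction

In constrained offline RL, an agent must find a high-reward policy from logged trajectories while keeping its expected cost within a budget. Successful methods are assembled from supervised parts. DRCORL (Guo et al., 2025) is a representative example. A diffusion model imitates the behavioral policy, critics are fitted to rewards and costs, and a regularized actor switches between the two objectives.

Two gaps separate such methods from theory. First, the actor is optimized against the critics, so it may steer toward the rare states where they are wrong. The analysis of Guo et al. assumes this away: it is tabular, omits the regularizer, and takes every iterate to be close to the behavioral policy and accurately evaluated. Second, guarantees under partial coverage rely on more than a predictor with small average error. They use pointwise confidence bounds (Jin et al., 2021), or pessimistic or saddle-point optimization over explicit function classes (Xie et al., 2021; Zhan et al., 2022; Ko et al., 2025).

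This leads to the following question:

> *Can a behavior model and regression learners, known only to be accurate on the data distribution, deliver a safe policy that competes with every policy the data cover?*

Our contributions are as follows.

① **Behavior models and critics are not enough** (Theorem 3.1). We prove an unconditional exponential lower bound for all algorithms built from these components. It holds at constant concentrability and with the exact state–action density known.

② **Backward regression closes the gap at the optimal rate** (Theorem 3.3 and Corollary 3.4). Our reduction allows arbitrary state and action spaces and needs only samples from the behavior model. It uses no function class, policy class or Slater condition, and its output has zero constraint violation.

③ **Regression is a minimal oracle for offline Block MDPs** (Theorem 5.1). Golowich et al. (2024) record a reduction to realizable regression under *all-policy* coverage, and show under a cryptographic assumption that none exists for online RL. We show that single-policy coverage suffices.

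## 2 Preliminary

We consider an episodic constrained MDP (CMDP) with horizon $H$, standard Borel state and action spaces, and rewards and costs $r_h,c_h\in[0,1]$. Write $J_r(\pi)=\mathbb E_\pi\sum_h r_h$ and $J_c(\pi)=\mathbb E_\pi\sum_h c_h$. A policy is *safe* if $J_c(\pi)\le l$.

The data are independent trajectories of an unknown behavioral policy. Let $\mu_h$ be the law of $(s_h,a_h)$ in the data, and $\pi_{b,h}(\cdot|s)$ the conditional law of the action. If $d_h^\pi$ denotes the law of $(s_h,a_h)$ under $\pi$, the *covered policies* are
$$\Pi_C=\{\pi:\ d_h^\pi\le C\mu_h\text{ for all }h\}.$$
These policies may depend on the history.

**Behavior model.** A sampler $\hat\pi_b$ is *$\beta$-accurate* if, for every $h$,
$$\mathbb E_{s\sim\mu_h}\int\Big(\sqrt{d\pi_{b,h}(\cdot|s)}-\sqrt{d\hat\pi_{b,h}(\cdot|s)}\Big)^2\le\beta .$$
Average KL error $\beta$ or total variation error $\beta/2$ suffices. For diffusion models, such bounds follow from score accuracy under regularity conditions (Chen et al., 2023).

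**Regression calls.** A call specifies a step $h$, a tolerance $\beta$, and a label $Y\in[0,1]$ computed from a logged trajectory and independent randomness.

- In a *forward* call, the covariate is $X=(s_h,a_h)$, and $Y$ depends on the trajectory from step $h$ onward. For $h=0$ the covariate is constant, so the call estimates a mean.
- In a *backward* call, the covariate is $X=s_{h+1}$, and $Y$ depends on $(s_h,a_h)$.

A *valid answer* is any $[0,1]$-valued function $f$ with
$$\mathbb E\Big(\sqrt{f(X)}-\sqrt{\mathbb E[Y|X]}\Big)^2\le\beta. \tag{1}$$
This is the usual guarantee of log-loss regression. It implies $L^2$ error at most $2\sqrt\beta$. Section 5 shows how to obtain it from square-loss learners.

## 3 Methodology

### 3.1 The Limits of Behavior Regularization

Temporal-difference critics, Monte Carlo critics and their ensembles are all obtained by forward calls. Our first result allows an algorithm to combine them in any way, with unlimited computation. All proofs are in Appendix A.

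**Theorem 3.1 (Forward regression cannot ensure safety).** *Let $H\ge8$ and $l\in(0,1/2)$. There is a finite family of CMDPs with at most three actions, each with an oracle that gives only valid answers, such that:*

1. *In every member, the behavioral policy is uniform and each $\mu_h$ is uniform on the state–action pairs of step $h$.*
2. *Every member has a policy in $\Pi_6$ with $J_r=1$ and $J_c=0$.*
3. *Suppose an algorithm reads at most $2^{H/8}$ trajectories and makes at most $2^{H/8}$ forward calls, each of tolerance at least $2^{-H/8}$. On a uniformly random member, its output $\hat\pi$ satisfies*
$$\Pr[J_c(\hat\pi)>l]\ \ge\ \tfrac12\Pr[J_r(\hat\pi)>2l]-O(2^{-H/2}).$$

A reliably safe algorithm must therefore settle for reward $2l$, although reward $1$ is available at no cost. By item 1, an exact behavior model, its score and an exact density-based outlier detector carry no information.

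The instance has two corridors whose futures look the same. Other logged trajectories keep entering the first, so it stays covered. The second thins out and ends in a hazard that is almost never logged. In the data, the corridors differ only in where their visitors came from.

### 3.2 The Diffusion Model as a Candidate Generator

At a state $s$, draw $M$ independent actions from $\hat\pi_b$ and call $x=(s,a^1,\dots,a^M)$ a *slate*. A *slate policy* picks an index $i\sim\pi_h(\cdot|x)$ and plays $a^i$. It is a randomized Markov policy of the original CMDP. We write $z=(x,i)$ and evaluate functions of $(s,a)$ at $z$ through $(s,a^i)$.

We use two laws for $z$:

- Under $\hat\mu_h$, the state is logged, the slate is sampled, and $i$ is uniform.
- Under $\mu_h$, the same holds except that $a^i$ is the logged action. This extends the earlier meaning of $\mu_h$.

We write $\mu_h(g)$ for the mean of $g$. For a function $U$ of slates, let $P_hU(s,a)=\mathbb E[U(x_{h+1})\mid s_h=s,a_h=a]$, where $x_{h+1}$ is a fresh slate at $s_{h+1}$. Let $P_0U=\mathbb E\,U(x_1)$. The call $\mathrm{Fwd}_h(U)$ has label $U(x_{h+1})$ and estimates $P_hU$. The call $\mathrm{Bwd}_h(g)$ has label $g(z_h)$, where $z_h\sim\mu_h$ is built around the logged pair.

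### 3.3 Backward Screening

Given a slate policy $\pi$ and a cap $K\ge1$, we *screen* $\pi$ by setting $w_1=1$ and
$$W_h(z)=w_h(s)\,M\pi_h(i|x),\qquad B_h=\{W_h>K\},\qquad \overline W_h=W_h\mathbf 1_{B_h^c},\qquad w_{h+1}=K\cdot\mathrm{Bwd}_h(\overline W_h/K). \tag{2}$$
The function $W_h$ estimates the occupancy ratio of $\pi$, and $B_h$ flags the places that $\pi$ visits far more often than the data. This is a stopped version of the clipped recursion of Huang et al. (2023).

**Proposition 3.2 (Error transfer).** *Suppose the sampler is $\beta$-accurate and the answers in (2) are valid at tolerance $\beta$. Let $\sigma$ be the first step with $z_h\in B_h$, or $H+1$ if there is none. For every $[0,1]$-valued $g$,*
$$\mathbb E_\pi\big[g(z_h)\mathbf 1\{\sigma>h\}\big]\le 2K\mu_h(g)+44H^2K\beta .$$

Until the first flag, errors that are small on the data remain small under $\pi$. This holds whether or not $\pi$ is covered.

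### 3.4 Safe Adaptation

We treat a flag as an additional cost and optimize against it. This gives our main result, where $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors.

**Theorem 3.3.** *Fix $C\ge1$ and $\varepsilon\in(0,1]$, and let*
$$\beta=\widetilde\Theta\Big(\frac{\varepsilon}{CH^4}\Big),\qquad \beta'=\widetilde\Theta\Big(\frac{\varepsilon^2}{CH^4}\Big)$$
*be as in (3). Suppose the sampler is $\beta$-accurate and all answers are valid. Algorithm 2 makes $\widetilde O(H^4/\varepsilon)$ calls of tolerance $\beta$ and $\widetilde O(H)$ calls of tolerance $\beta'$. It abstains or returns a mixture $\hat\pi$ of two slate policies, and:*

1. ***Safety.** Any returned policy satisfies $J_c(\hat\pi)\le l$.*
2. ***Optimality.** For every $\pi^*\in\Pi_C$ with $J_c(\pi^*)\le l-\varepsilon$, the algorithm does not abstain, and $J_r(\hat\pi)\ge J_r(\pi^*)-\varepsilon$.*

*Each label, and each action of $\hat\pi$, is computed with $\mathrm{poly}(H,C,1/\varepsilon)$ operations, sampler draws and evaluations of answers.*

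Safety holds even if no good policy is covered. If some policy in $\Pi_C$ has cost at most $l-m$ with $m\ge\varepsilon$, we can mix it into the comparator with weight $\varepsilon/m$. Then $\hat\pi$ is within $\varepsilon(1+H/m)$ of *every* safe policy in $\Pi_C$.

The algorithm uses only *one-step labels*: randomized functions of $(r_h,c_h,s_{h+1})$ in forward calls, and of $(s_h,a_h)$ in backward calls. Say that a learner has *rate $(d,p)$*, where $d,p\ge1$, if it answers such a call validly with probability $1-\delta$ from $d\beta^{-p}\log(1/\delta)$ independent examples. The exponent $p$ is treated as a constant.

**Corollary 3.4.** *Given a $\beta$-accurate sampler and a learner of rate $(d,p)$, the conclusions of Theorem 3.3 hold with probability $1-\delta$ using*
$$\widetilde O\Big(dH^4\big(CH^4/\varepsilon^2\big)^p\Big)$$
*trajectories. For $p=1$ this is $\widetilde O(H^8Cd/\varepsilon^2)$.*

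Up to horizon and logarithmic factors, the whole problem costs as many samples as one regression of tolerance $\varepsilon^2/C$. The dependence $Cd/\varepsilon^2$ cannot be improved. For $C\ge2$, unconstrained two-action problems with $H=1$ and $d$ states already require $\Omega(Cd/\varepsilon^2)$ samples (Rashidinejad et al., 2021).

A standard actor–critic would take about $\varepsilon^{-2}$ steps, each needing about $\varepsilon^{-2}$ fresh samples. We instead maintain an upper bound on the values of all covered policies, and minimize the nonnegative shortfall from that bound. A *constant-factor* solution of this problem closes a constant fraction of the remaining gap. It takes about $1/\varepsilon$ steps with about $C/\varepsilon$ samples each. Precise regressions are needed only once per round, and there are logarithmically many rounds.

## 4 Algorithm

Set $\eta=1/(10H)$, $\Gamma=1+\eta$, and
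$$\begin{gathered}
\varepsilon_0=\frac{\varepsilon}{3H},\qquad R=\Big\lceil100\ln\frac1{\varepsilon_0}\Big\rceil+1,\qquad \alpha=\frac{\varepsilon_0}{100CR},\\
M=\Big\lceil\frac{H^2}{\alpha^2}\Big\rceil,\qquad \beta=\frac{\alpha}{300H^3R},\qquad \beta'=\frac{\alpha\varepsilon_0}{10^4H^2R^2}.
\end{gathered}\tag{3}$$
Calls written $\mathrm{Fwd}'$ have tolerance $\beta'$. All others have tolerance $\beta$.

### 4.1 Extracting a Certified Policy

Define the safety score $S(\pi)=1-J_c(\pi)/H$. For $\lambda\in[0,1]$, let $y_h=(1-\lambda)r_h+\lambda(1-c_h)$ and
$$J_\lambda(\pi)=\mathbb E_\pi\sum_h y_h/H=(1-\lambda)J_r(\pi)/H+\lambda S(\pi).$$
Algorithm 1 maintains functions $V_h(x)$ and $Q_h(s,a)$. The scalar $Q_0$ is an approximate upper bound on $J_\lambda$ over $\Pi_C$. The scalar $L$ is a certified value of the incumbent policy.

**Algorithm 1: Solve($\lambda$).**

Initialize $V_h=(H+1-h)/H$ for $1\le h\le H+1$, and $Q_h=(\mathrm{Fwd}'_h(y_h)+H-h)/H$ for $1\le h\le H$. Set $Q_0=1$ and $L=0$. The incumbent is $(\pi,\underline S)=(\hat\pi_b,0)$. While $Q_0-L>\varepsilon_0$, run the following round. Then return the incumbent.

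1. **Set up.** Let $\Delta=(Q_0-L)/100$, $K=\Delta/\alpha$, $T=\lceil10H^2\ln M/\Delta\rceil$, and $\ell_h=(V_h-Q_h)_+$.

2. **Search.** For $t=1,\dots,T$, let $\pi_{t,h}(i|x)\propto\exp\big(-\eta\sum_{j<t}q_{j,h}(x,i)\big)$. Screen $\pi_t$ by (2) to get sets $B_{t,h}$. Starting from $U_{t,H+1}=f_{t,H}=0$, compute for $h=H,\dots,1$
$$q_{t,h}=\min\{1,\ \ell_h+\mathbf 1_{B_{t,h}}+f_{t,h}\},\qquad U_{t,h}(x)=\sum_i\pi_{t,h}(i|x)q_{t,h}(x,i),\qquad f_{t,h-1}=\mathrm{Fwd}_{h-1}(U_{t,h}).$$
Let $u_t=f_{t,0}$. If $u_t\le8\Delta$, go to step 3. If this happens for no $t$, go to step 4.

3. **Accept.** Starting from $D_{H+1}=0$, compute for $h=H,\dots,1$
$$A_h=\min\Big\{\tfrac{H+1-h}H,\ \mathrm{Fwd}'_h\big(\tfrac{1-c_h}H+D_{h+1}\big)\Big\},\qquad D_h(x)=\sum_i\pi_{t,h}(i|x)A_h(s,a^i).$$
Let $\hat S=\mathrm{Fwd}'_0(D_1)$. Make $\big(\pi_t,(\hat S-18\Delta)_+\big)$ the incumbent, set $L=Q_0-54\Delta$, and end the round.

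4. **Refine.** Let $\bar U_h=\frac1T\sum_tU_{t,h}$ and
$$Y_h=\Big(\Gamma^{-3(H+1-h)}\bar U_h-\tfrac{H+1-h}{H}\Delta\Big)_+ .$$
Let $F_h=\mathrm{Fwd}'_h(Y_{h+1})$ for $0\le h<H$, let $F_H=0$, and let $\theta=\Delta/F_0$. Update $V_h\leftarrow V_h-\theta Y_h$ and $Q_h\leftarrow Q_h-\theta F_h$ for all $h$. In particular, $Q_0$ falls by $\Delta$.

### 4.2 Meeting the Budget

**Algorithm 2.** Let $b=1-l/H$, and write $(\pi_\lambda,\underline S_\lambda)$ for the output of Solve($\lambda$).

1. If $\underline S_0\ge b$, return $\pi_0$. Otherwise, if $\underline S_1<b$, abstain.
2. Bisect $[0,1]$ to find $\lambda_-<\lambda_+\le\lambda_-+\varepsilon_0/2$ with $\underline S_{\lambda_-}<b\le\underline S_{\lambda_+}$.
3. Return the mixture of $\pi_{\lambda_-}$ and $\pi_{\lambda_+}$, drawn once per episode, for which the average of $\underline S$ equals $b$.

## 5 Application to Block MDPs

Let $\Phi$ be a class of maps from states to a finite latent set $\mathcal Z$. In a *Block CMDP* there is an unknown $\phi\in\Phi$ such that the law of $(r_h,c_h,\phi(s_{h+1}))$ depends only on $h$, $\phi(s_h)$ and $a_h$. The state $s_{h+1}$ is then emitted from a law determined by the step and its latent state.

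*One-context regression* (Golowich et al., 2024; Rohatgi and Foster, 2025) is the basic supervised problem for $\Phi$. The states come from an arbitrary distribution, and the binary labels have mean $F(\phi(s))$ for unknown $F$ and $\phi\in\Phi$. The learner may output any predictor with small mean squared error.

**Theorem 5.1.** *Suppose a one-context learner for $\Phi$ attains mean squared error $\xi$ with probability $1-\delta$ from $d\xi^{-p}\log(1/\delta)$ examples, for all $\xi$ and $\delta$, where $d,p\ge1$. Consider Block CMDPs with a finite action set $\mathcal A$, in which $\pi_b$ is known or depends on the state only through $\phi$. The conclusions of Theorem 3.3 can be attained with probability $1-\delta$ from*
$$\widetilde O\Big(dH^4\big(|\mathcal A|CH^4/\varepsilon^2\big)^p\Big)$$
*trajectories, in polynomial time given the learner. Conversely, one-context regression reduces in polynomial time to this task with $H=1$.*

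Thus every efficient supervised learner for $\Phi$, proper or not, gives an efficient safe offline RL algorithm under single-policy coverage. For finite $\Phi$, least squares has $p=1$ and $d=\widetilde O(|\mathcal Z|+\log|\Phi|)$. The instances of Theorem 3.1 are Block CMDPs with three latent states, so using the learner in the forward direction alone would not suffice.

## 6 Related Work

**Diffusion Models in Offline RL.** Chen et al. (2024) regularize an actor with a diffusion score, and Guo et al. (2025) add cost constraints. Choosing among sampled candidates follows Ghasemipour et al. (2021) and Hansen-Estruch et al. (2023).

**Safe Offline RL.** Le et al. (2019) and Hong et al. (2024) assume coverage of all policies. Ko et al. (2025) obtain approximate feasibility at rate $\varepsilon^{-2}$ under partial coverage and Slater's condition, with optimization oracles over given classes. Their realizability assumptions are incomparable with ours. We need all one-step targets to be learnable, but place no requirement on how they are learned.

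**Occupancy Ratios.** Backward estimation of ratios goes back to Hallak and Mannor (2017). The closest work is Huang et al. (2023). They clip ratios recursively and obtain a single-policy guarantee in low-rank MDPs. They assume a known behavioral policy, enumerate a policy class, and pay quadratically for the clipping thresholds. Huang and Jiang (2024) give regression-based policy gradients, whose global optimality needs conditions beyond coverage of the comparator. Stopping at uncovered pairs also appears in Liu et al. (2020) and van der Laan and Kallus (2026).

**Reductions and Lower Bounds.** Golowich et al. (2024) and Rohatgi and Foster (2025) study minimal oracles for online RL. From the former we take the idea of making a regression oracle uninformative. The lower bound of Foster et al. (2022) concerns the failure of Bellman completeness, whereas in Theorem 3.1 every backup is fitted accurately.

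**Techniques.** We use statewise exponential weights (Even-Dar et al., 2009) and the link between Hellinger error and small-cost bounds (Foster and Krishnamurthy, 2021; Ayoub et al., 2024). The refinement step is inspired by the boosting of approximate flow solvers (Sherman, 2017; Zuzic, 2023) and by variance-reduced value iteration (Sidford et al., 2018). Theorem 5.1 uses case-control subsampling (see Fithian and Hastie, 2014).

## 7 Conclusion and Limitations

An accurate behavior model and accurate critics do not imply safety under partial coverage. With backward regression added, average accuracy on the data is enough, at the optimal sample cost in coverage and precision.

Several limitations remain. The horizon dependence is not optimized, and we treat one constraint. The policy draws many candidates per step, so it lacks the fast inference of DRCORL's Gaussian actor. Outside Block MDPs, learnability of the backward targets is a separate assumption. Finally, Theorem 3.1 rules out guarantees based on regression accuracy alone. It does not say that a particular network must fail, and it does not apply to methods that inspect a function class.

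## Appendix A. Proofs of Theoretical Results

### A.1 Proof of Theorem 3.1

**Construction.** Step 1 has one state and the actions *left*, *right* and *idle*. Steps $2,\dots,H$ have the latent states *good*, *bad* and *pool*, and the actions *stay* and *leave*.

- One of *left* and *right* leads to *bad*, and the other leads to *good*. Both earn reward $1$. The action *idle* leads to *pool*. There are no other rewards.
- From *good* or *bad*, *stay* keeps the latent state and *leave* leads to *pool*.
- From *pool*, either action leads to *good* or *pool* with equal probability.
- The cost is $1$ if the action is *leave*, or if $h=H$ and the latent state is *bad*. Otherwise it is $0$.

Under uniform behavior, *bad* has probability $\frac132^{2-h}$ at step $h$. The *pool* has probability $1/3$ at step 2 and $1/2$ afterward. Hence *good* always has probability at least $1/3$.

At each step $h\ge2$, partition $N=3\cdot2^{3H}$ states into three blocks with sizes proportional to these probabilities. Each latent state emits uniformly from its block. Every block has at least $2^{2H}$ states. The pool blocks are fixed. A member of the family is specified by the bad entrance and by the split of the remaining states at each step.

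Item 1 is immediate. Taking the good entrance and always staying has reward $1$, cost $0$, and density ratio at most $6$. This proves item 2.

For any policy, let $p_{\rm left}$ and $p_{\rm right}$ be its probabilities of taking the two entrances, and let $p_{\rm bad}$ be the one for the bad entrance. A trajectory that enters *bad* either leaves it or is charged at step $H$. Thus
$$J_r=p_{\rm left}+p_{\rm right},\qquad J_c\ge p_{\rm bad}. \tag{4}$$

Let $\mathcal M_0$ be the CMDP in which *good* and *bad* are merged into one latent state. This state emits uniformly from the union of the two blocks, and only *leave* is charged. The oracle answers a forward call with its regression function $f_0$ in $\mathcal M_0$ whenever that answer is valid. Otherwise it returns the true regression function.

**Indistinguishability.** Put $n=2^{H/8}$. Fix the bad entrance and let $\mathcal M$ have uniformly random splits. Draw the dataset and one further trajectory. For each $h=0,\dots,H$, also draw a second, conditionally independent continuation of that trajectory from its step-$h$ covariate. There are at most $n+H+2=O(n)$ paths.

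We claim that their joint law is within total variation $O(n2^{-H})$ of the corresponding law under $\mathcal M_0$. Couple the actions and merged latent paths so that they agree. The rewards and costs then agree unless some path is in *bad* at step $H$, which has probability $O(n2^{-H})$.

In either model, two separate emissions at the same step coincide with total probability $O(Hn^22^{-2H})=O(n2^{-H})$. Condition on the latent paths and on there being no such coincidence. The random split is invariant under permutations of the non-pool states. Therefore the non-pool emissions of each step form a uniformly random tuple of distinct states, independently across steps, exactly as in $\mathcal M_0$. The pool emissions also have the same law in both models. This proves the claim.

**The answers $f_0$ are valid.** Run the algorithm on data from $\mathcal M$, always answering with $f_0$. Its $j$-th call is then determined by the dataset and its internal randomness. Let $f_{\mathcal M}$ be the true regression function of that call.

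Let $X$ be the covariate of the further trajectory. Let $Y$ and $Y'$ be the labels of the two continuations from $X$, computed with independent randomness. The statistic
$$(Y-f_0(X))(Y'-f_0(X))\in[-1,1]$$
has mean $\mathbb E\|f_{\mathcal M}-f_0\|_2^2$. If all paths are drawn from $\mathcal M_0$ instead, its mean is $0$. The claim therefore gives $\mathbb E\|f_{\mathcal M}-f_0\|_2^2=O(n2^{-H})$.

Since $(\sqrt a-\sqrt b)^2\le|a-b|$, an invalid answer requires $\|f_{\mathcal M}-f_0\|_2>1/n$. By Markov's inequality and a union bound over the $n$ calls, some answer is invalid with probability $O(n^42^{-H})=O(2^{-H/2})$. Outside that event, this run coincides with the run against the actual oracle.

**Conclusion.** For either bad entrance, the law of $(p_{\rm left},p_{\rm right})$ is within $O(2^{-H/2})$ of its law when both data and answers come from $\mathcal M_0$. The latter law does not depend on which entrance is bad. If $p_{\rm left}+p_{\rm right}>2l$, one of the two exceeds $l$. Averaging over the bad entrance and using (4) proves item 3. ∎

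### A.2 Proof of Proposition 3.2

Let $\kappa=11H\ge1+1/\eta$ and $\omega=\kappa K\beta$. Young's inequality gives
$$a\le\Gamma b+\kappa(\sqrt a-\sqrt b)^2\qquad(a,b\ge0). \tag{5}$$
Write $a\lesssim b$ for $a\le\Gamma b+\omega$, and $a\approx b$ if this holds in both directions. A chain of $k$ such relations gives $a\le\Gamma^k(b+k\omega)$. Note that $\Gamma^{5H}\le e^{1/2}<2$.

The laws $\mu_h$ and $\hat\mu_h$ arise by completing a state–action pair to a slate in the same way. Hence $\int(\sqrt{d\mu_h}-\sqrt{d\hat\mu_h})^2\le\beta$. Applying (5) to their densities gives, for $g\in[0,1]$,
$$\mu_h(g)\le\Gamma\hat\mu_h(g)+\kappa\beta,\qquad \hat\mu_h(g)\le\Gamma\mu_h(g)+\kappa\beta. \tag{6}$$
Since $\overline W_h\le K$, it follows that
$$\hat\mu_h(\overline W_hg)\approx\mu_h(\overline W_hg). \tag{7}$$

Let $w^*=\mathbb E[\overline W_h(z_h)\mid s_{h+1}]$ under the data. Conditioning $\overline W_h(z_h)U(x_{h+1})$ on $z_h$, or on $x_{h+1}$, shows that $\mu_h(\overline W_hP_hU)=\hat\mu_{h+1}(w^*U)$. Validity gives $\mathbb E(\sqrt{w_{h+1}}-\sqrt{w^*})^2\le K\beta$. So (5) yields, for $U\in[0,1]$,
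$$\mu_h(\overline W_hP_hU)\approx\hat\mu_{h+1}(w_{h+1}U). \tag{8}$$

We show by induction that, for all $g\in[0,1]$,
$$\mathbb E_\pi[g(z_h)\mathbf 1\{\sigma>h\}]\le\Gamma^{2h}\big(\mu_h(\overline W_hg)+2h\omega\big).$$
For $h=1$ the left side equals $\hat\mu_1(\overline W_1g)$, and (7) applies.

For the step to $h+1$, let $U(x)=\sum_i\pi_{h+1}(i|x)\,(g\mathbf 1_{B_{h+1}^c})(x,i)$. The left side equals $\mathbb E_\pi[P_hU(z_h)\mathbf 1\{\sigma>h\}]$. Apply the induction hypothesis to $P_hU$, and then use
$$\mu_h(\overline W_hP_hU)\lesssim\hat\mu_{h+1}(w_{h+1}U)=\hat\mu_{h+1}(\overline W_{h+1}g)\lesssim\mu_{h+1}(\overline W_{h+1}g).$$
This completes the induction. The resulting bound is at most $2K\mu_h(g)+4H\omega$. ∎

### A.3 Proof of Theorem 3.3 and Corollary 3.4

Fix a run of Solve($\lambda$). A round multiplies $Q_0-L$ by $0.54$ or $0.99$, so there are at most $R-1$ rounds. In every round, (3) gives
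$$\Delta>\frac{\varepsilon_0}{100},\qquad K\ge1,\qquad \beta'\le\beta,\qquad \kappa\beta\le\omega\le\frac{\Delta}{24H^2R}. \tag{9}$$
In the next two lemmas we fix an iteration $t$ and drop it from the notation.

**Lemma A.1 (Flagged sets are small).** $K\sum_h\hat\mu_h(B_h)\le2u+\Delta$.

*Proof.* Let $I_h=\hat\mu_h(w_hU_h)=\hat\mu_h(W_hq_h)$ and $I_{H+1}=0$. We have $q_h=1$ on $B_h$ and $q_h\ge f_h$ everywhere. Hence
$$I_h\ge K\hat\mu_h(B_h)+\hat\mu_h(\overline W_hf_h).$$
For $h<H$, using (8), then (1) with (5), then (7),
$$I_{h+1}\lesssim\mu_h(\overline W_hP_hU_{h+1})\lesssim\mu_h(\overline W_hf_h)\lesssim\hat\mu_h(\overline W_hf_h).$$
Therefore $I_h\ge K\hat\mu_h(B_h)+\Gamma^{-3}I_{h+1}-3\omega$. Also $I_1=P_0U_1\lesssim u$. Unrolling gives $K\sum_h\hat\mu_h(B_h)\le\Gamma^{3H}(u+4H\omega)\le2u+\Delta$. ∎

**Lemma A.2 (The critic bounds the true shortfall).** *Run $\pi$ in the true CMDP. Let $\tau$ be the first step with $q_h(z_h)=1$, or $H+1$ if there is none. Then*
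$$\Pr[\tau\le H]+\mathbb E\sum_{1\le h<\tau}\ell_h(z_h)\le2u+\Delta. \tag{10}$$
*Moreover, if $e_0\in\mathbb R$ and functions $e_1,\dots,e_H$ satisfy $|e_h|\le R$ and $\|e_h\|_{L^2(\mu_h)}\le2R\sqrt{\beta'}$, where the norm of $e_0$ is its absolute value, then*
$$\mathbb E\sum_{0\le h<\tau}|e_h|\le\Delta. \tag{11}$$

*Proof.* Since $\tau\le\sigma$, Proposition 3.2 holds with $\tau$ in place of $\sigma$. Let
$$I_h=\mathbb E[U_h(x_h)\mathbf 1\{\tau\ge h\}],\qquad k_h=\Pr[\tau=h]+\mathbb E[\ell_h\mathbf 1\{\tau>h\}].$$
On $\{\tau>h\}$ we have $q_h=\ell_h+f_h$, so $I_h=k_h+\mathbb E[f_h\mathbf 1\{\tau>h\}]$.

By (1) and (5), the function $(P_hU_{h+1}-\Gamma f_h)_+\in[0,1]$ has $\mu_h$-mean at most $\kappa\beta$. Proposition 3.2 then gives
$$I_{h+1}=\mathbb E[P_hU_{h+1}\mathbf 1\{\tau>h\}]\le\Gamma\,\mathbb E[f_h\mathbf 1\{\tau>h\}]+6H\omega.$$
Thus $I_h\ge k_h+\Gamma^{-1}I_{h+1}-6H\omega$. Since $I_1\lesssim u$, we get $\sum_hk_h\le\Gamma^H(u+7H^2\omega)\le2u+\Delta$. This is (10).

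For (11), let $\chi=\Delta/(6H)$ and note that $(|e|-\chi)_+\le e^2/(4\chi)$. Apply Proposition 3.2 to $(|e_h|-\chi)_+/R$. Its bound holds trivially for $h=0$, since $K\ge1$. We obtain
$$\mathbb E[|e_h|\mathbf 1\{\tau>h\}]\le\chi+\frac{2KR^2\beta'}{\chi}+4HR\omega.$$
The middle term equals $12\varepsilon_0/(10^4H)$. By (9), it and the last term are each at most $\chi$. Summing over the $H+1\le2H$ steps proves (11). ∎

Let $\bar y_h(s,a)$ be the conditional mean of $y_h$, with $\bar y_0=0$. Define the Bellman errors
$$e_h=Q_h-\bar y_h/H-P_hV_{h+1}\qquad(0\le h\le H).$$

**Lemma A.3 (Invariants).** *Every refinement has $0<\theta\le1$. After $k$ refinements:*

1. *$-k\le V_h\le1$ and $Q_h\le1$;*
2. *$|e_h|\le k+1$ and $\|e_h\|_{L^2(\mu_h)}\le2(k+1)\sqrt{\beta'}$;*
3. *$\sum_{h=1}^H\hat\mu_h\big((Q_h-V_h)_+\big)\le13k\alpha$.*

*Proof.* All three statements hold initially. Consider a refinement, and let $\bar u>8\Delta$ be the average of the $u_t$. Applying (5) to the answers at step $0$,
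$$F_0\ge\Gamma^{-1}P_0Y_1-\omega,\qquad P_0Y_1\ge\Gamma^{-3H}P_0\bar U_1-\Delta,\qquad P_0\bar U_1\ge\Gamma^{-1}\bar u-\omega .$$
Hence $F_0\ge\bar u/2-2\Delta\ge\bar u/4$, and
$$0<\theta\le4\Delta/\bar u\le1. \tag{12}$$
Statement 1 follows because $Y_h,F_h\in[0,1]$. Statement 2 follows because $e_h$ changes by $-\theta(F_h-P_hY_{h+1})$.

For statement 3 we use the Hedge bound of Freund and Schapire (1997). For any sequence of losses in $[0,1]^M$, exponential weights has total loss at most $(\eta L_i+\ln M)/(1-e^{-\eta})$, where $L_i$ is the total loss of index $i$. Here $1-e^{-\eta}\ge\eta/\Gamma$ and $\ln M/(\eta T)\le\Delta/H$. So, for every $(x,i)$,
$$\bar U_h(x)\le\Gamma\Big(\frac1T\sum_tq_{t,h}(x,i)+\frac\Delta H\Big).$$
Define
$$p_h=\frac1T\sum_t\mathbf 1_{B_{t,h}},\qquad \zeta_h=\frac1T\sum_t(f_{t,h}-\Gamma P_hU_{t,h+1})_+,\qquad \zeta'_h=(P_hY_{h+1}-\Gamma F_h)_+ .$$
The average of the $q_{t,h}$ is at most $\ell_h+p_h+\zeta_h+\Gamma P_h\bar U_{h+1}$. With $j=H+1-h$, we therefore have, pointwise,
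$$\begin{aligned}
\Gamma^{-3j}\bar U_h
&\le\ell_h+p_h+\zeta_h+\Delta/H+\Gamma^{-1}P_h\big(\Gamma^{-3(j-1)}\bar U_{h+1}\big)\\
&\le\ell_h+p_h+\zeta_h+j\Delta/H+\Gamma^{-1}P_hY_{h+1}.
\end{aligned}$$
It follows that $Y_h\le\ell_h+p_h+\zeta_h+\zeta_h'+F_h$. Since $\theta\le1$ and $Q_h-V_h+\ell_h=(Q_h-V_h)_+$,
$$(Q_h^{\rm new}-V_h^{\rm new})_+\le(Q_h-V_h)_++\theta p_h+\zeta_h+\zeta'_h .$$

By Lemma A.1 and (12), $\theta\sum_h\hat\mu_h(p_h)\le(4\Delta/\bar u)(3\bar u/K)=12\alpha$. The functions $\zeta_h$ and $\zeta_h'$ lie in $[0,1]$ and have $\mu_h$-mean at most $\kappa\beta$. By (6), $\sum_h\hat\mu_h(\zeta_h+\zeta_h')\le5H\kappa\beta\le\alpha$. This proves statement 3. ∎

**Lemma A.4 (Upper certificate).** *At all times, $J_\lambda(\pi^*)\le Q_0+\varepsilon_0$ for every $\pi^*\in\Pi_C$.*

*Proof.* Averaging over the slate, let $v_h(s)=\mathbb E[V_h(x)\mid s]$ and $v_h^i=\mathbb E[V_h(x)\mid s,a^i]$. Given $s$, the candidates are independent. So the functions $v^i_h-v_h$ are projections of $V_h-v_h$ onto mutually orthogonal subspaces. The range of $V_h$ has length at most $R$, and Bessel's inequality gives $\sum_i\mathbb E(v_h^i-v_h)^2\le R^2/4$.

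By Jensen's inequality and the Cauchy–Schwarz inequality,
$$\hat\mu_h\big((Q_h-v_h)_+\big)\le\hat\mu_h\big((Q_h-V_h)_+\big)+\frac{R}{2\sqrt M}.$$
Sum over $h$, use Lemma A.3, and apply (6) to $(Q_h-v_h)_+/R$. This yields
$$\sum_h\mu_h\big((Q_h-v_h)_+\big)\le13.5\,\Gamma R\alpha+HR\kappa\beta\le16R\alpha .$$

Telescoping along a trajectory of $\pi^*$ and using $d_h^{\pi^*}\le C\mu_h$,
$$\begin{aligned}
J_\lambda(\pi^*)&=Q_0+\sum_{h=1}^H\mathbb E_{\pi^*}[Q_h-v_h]-\sum_{h=0}^H\mathbb E_{\pi^*}[e_h]\\
&\le Q_0+16CR\alpha+4HR\sqrt{C\beta'} .
\end{aligned}$$
By (3), the last two terms are at most $0.16\varepsilon_0$ and $0.004\varepsilon_0$. ∎

**Lemma A.5 (Lower certificate).** *At all times, the incumbent satisfies $0\le\underline S\le S(\pi)$ and*
$$(1-\lambda)J_r(\pi)/H+\lambda\underline S\ge L.$$

*Proof.* This holds initially, and refinements change neither the incumbent nor $L$. Suppose $\pi$ is accepted. The right side of (10) is then at most $17\Delta$. By Lemma A.3, the Bellman errors satisfy the hypothesis of (11).

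Discard the nonnegative terms $y_h$ with $h\ge\tau$, and telescope:
$$J_\lambda(\pi)\ge Q_0-\mathbb E\sum_{0\le h<\tau}e_h-\mathbb E\sum_{1\le h<\tau}(V_h-Q_h)-\mathbb E[V_\tau\mathbf 1\{\tau\le H\}].$$
Since $V_h-Q_h\le\ell_h$ and $V_\tau\le1$, we get $J_\lambda(\pi)\ge Q_0-18\Delta$.

Let $\tilde e_h$ be the difference between $A_h$ and the conditional mean of its label, and let $\tilde e_0=\hat S-P_0D_1$. The label of $A_h$ lies in $[0,(H+1-h)/H]$, so the truncation does not increase the error. Hence (11) applies to $\tilde e$. Telescoping again,
$$\hat S-S(\pi)=\mathbb E\sum_{0\le h<\tau}\tilde e_h+\mathbb E\Big[\Big(A_\tau-\sum_{h=\tau}^H\frac{1-c_h}H\Big)\mathbf 1\{\tau\le H\}\Big].$$
The inner difference lies in $[-1,1]$, so $|\hat S-S(\pi)|\le18\Delta$.

Thus $S(\pi)-36\Delta\le\underline S\le S(\pi)$. The left side of the lemma's inequality is at least $J_\lambda(\pi)-36\Delta\ge Q_0-54\Delta=L$. ∎

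**Safety.** By Lemma A.5, any output of Algorithm 2 has $S(\hat\pi)\ge b$. This is equivalent to $J_c(\hat\pi)\le l$.

**Optimality.** Let $\pi^*\in\Pi_C$ have $J_c(\pi^*)\le l-\varepsilon$, so that $S(\pi^*)\ge b+3\varepsilon_0$. The stopping rule and Lemmas A.4 and A.5 give, for every $\lambda$ used,
$$(1-\lambda)\frac{J_r(\pi_\lambda)-J_r(\pi^*)}H+\lambda\big(\underline S_\lambda-S(\pi^*)\big)\ge-2\varepsilon_0. \tag{13}$$
At $\lambda=1$ this gives $\underline S_1\ge b$, so the algorithm does not abstain. At $\lambda=0$ it proves the claim when $\pi_0$ is returned.

Otherwise, consider (13) for $\lambda_+$. Both differences multiplying the weights lie in $[-1,1]$. Replacing the weight $\lambda_+$ by $\lambda_-$ therefore changes the left side by at most $\varepsilon_0$. Averaging with (13) for $\lambda_-$, using the mixture weights, gives
$$(1-\lambda_-)\frac{J_r(\hat\pi)-J_r(\pi^*)}H\ge-3\varepsilon_0+\lambda_-\big(S(\pi^*)-b\big)\ge-3\varepsilon_0(1-\lambda_-).$$
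Since $\lambda_-<1$, we conclude that $J_r(\hat\pi)\ge J_r(\pi^*)-\varepsilon$.

**Resources.** Solve is run $O(\log(1/\varepsilon_0))$ times. Within a run, $1/\Delta$ grows geometrically and stays below $100/\varepsilon_0$. So a run has $O(H^2\ln M/\varepsilon_0)$ search iterations, each with at most $2H$ calls of tolerance $\beta$. It also makes $O(HR)$ calls of tolerance $\beta'$.

Every step-$h$ function is evaluated at a slate by replaying the stored step-$h$ answers on that same slate. This takes polynomially many operations, and Theorem 3.3 follows.

For Corollary 3.4, answer each call with fresh trajectories and take a union bound. The number of trajectories is
$$\widetilde O\Big(\frac{H^4}{\varepsilon}\,d\Big(\frac{CH^4}{\varepsilon}\Big)^p+Hd\Big(\frac{CH^4}{\varepsilon^2}\Big)^p\Big).$$
The stated bound follows from $p+1\le2p$. ∎

### A.4 Proof of Theorem 5.1

Labels can be made binary by a coin toss. In a Block CMDP, the regression function of a one-step forward label depends only on $(\phi(s_h),a_h)$. That of a backward label depends only on $\phi(s_{h+1})$, because $s_{h+1}$ is independent of $(s_h,a_h)$ given its latent state. Calls at step $0$ are answered by a sample mean, which satisfies (1) with $\log(2/\delta)/\beta$ examples by the Chernoff bound. It remains to obtain (1) from a square-loss learner without losing the rate.

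**Subsampling.** Let $f$ be the regression function of a call. Fix $\xi\in(0,1/2)$ and let $J=\lceil\log_2(1/\xi)\rceil$. For $0\le j\le J$ and $t\in[0,1]$, define
$$\nu_j=2^{-j},\qquad m_j(t)=t+\nu_j(1-t),\qquad g_j(t)=t/m_j(t).$$

For each $j$ and each action $a$, draw $n=\lceil8d\xi^{-p}\log(1/\delta)\rceil$ examples. Among those with action $a$, keep every positive example, and keep each negative one with probability $\nu_j$. If the covariate is a state alone, treat all examples as having one action.

The retained examples are independent with regression function $g_j(f(\cdot,a))$, which again depends only on $\phi(s)$. Run the learner on them to get $\hat g_j(\cdot,a)\in[0,1]$. Let $Z=\mathbb E[\mathbf 1_a\,m_j(f)]$ be the probability of retaining an example, where $\mathbf 1_a$ indicates action $a$. Since $m_j\ge\nu_j$,
$$\mathbb E\big[\mathbf 1_a\,\nu_j(\hat g_j-g_j(f))^2\big]\le Z\cdot(\text{mean squared error on the retained law}). \tag{14}$$

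If $Z\le\xi$, the right side is at most $\xi$. Otherwise, with probability $1-\delta$, the number of retained examples is at least
$$nZ/2\ge d(\xi/Z)^{-p}\log(1/\delta),$$
where we used $Z^p\le Z$. The learner's error is then at most $\xi/Z$ with probability $1-\delta$. So (14) is at most $\xi$ in both cases.

**Combining the scales.** Let $G(t)=(\sqrt{\nu_j}\,g_j(t))_{j\le J}$ and $\hat G=(\sqrt{\nu_j}\,\hat g_j)_{j\le J}$. After a union bound and a rescaling of $\delta$,
$$\mathbb E\|\hat G-G(f)\|^2\le|\mathcal A|(J+1)\xi .$$
For $t\ge t'$, direct calculation gives
$$g_j(t)-g_j(t')=\frac{\nu_j(t-t')}{m_j(t)m_j(t')}.$$
This difference is at most $\min\{1,(t-t')/\nu_j\}$, so $\|G(t)-G(t')\|^2\le(J+1)(t-t')$.

If $t>\xi$, choose $j$ with $t\le\nu_j<2t$. Then $m_j(t),m_j(t')\le2\nu_j$, and
$$\nu_j\big(g_j(t)-g_j(t')\big)^2\ge\frac{(t-t')^2}{32t}\ge\frac{(\sqrt t-\sqrt{t'})^2}{32}.$$
If $t\le\xi$, then $(\sqrt t-\sqrt{t'})^2\le\xi$. In all cases,
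$$(\sqrt t-\sqrt{t'})^2\le32\|G(t)-G(t')\|^2+\xi. \tag{15}$$

At each covariate, let $\hat f$ minimize $\|G(t)-\hat G\|$ over a grid in $[0,1]$ of spacing at most $\xi$. By the triangle inequality,
$$\|G(\hat f)-G(f)\|\le2\|\hat G-G(f)\|+\sqrt{(J+1)\xi}.$$
With (15), this gives $\mathbb E(\sqrt{\hat f}-\sqrt f)^2=O(|\mathcal A|\,\xi\log(1/\xi))$. A call of tolerance $\beta$ can therefore be answered with $\widetilde O(d(|\mathcal A|/\beta)^p)$ trajectories, since the same $n$ examples may be reused for all $j$ and $a$.

**The behavior model.** If $\pi_b$ is known, use it as the sampler. Otherwise, apply the same procedure to the labels $\mathbf 1\{a_h=a\}$ with covariate $s_h$ and tolerance $\beta/(4|\mathcal A|)$. Normalize the answers to sum to one, using the uniform law if they all vanish. Normalization maps the vector of square roots to a nearest unit vector, so it at most doubles its distance from $\sqrt{\pi_b}$. The resulting sampler is $\beta$-accurate. The count in the proof of Corollary 3.4 now gives the stated sample size, and every step takes polynomial time.

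**Converse.** This direction is the standard reduction (cf. Golowich et al., 2024). Turn a regression example $(s,Y)$ into a one-step episode. Draw $a$ uniformly from $\{0,1/k,\dots,1\}$, give reward $1-(a-Y)^2$ and cost $0$, and set $l=1$. Every policy lies in $\Pi_{k+1}$. An $\varepsilon$-optimal policy satisfies
$$\mathbb E\big(a-F(\phi(s))\big)^2\le\varepsilon+k^{-2}.$$
By Jensen's inequality, its mean action satisfies the same bound. This mean can be approximated by sampling, which gives the required predictor. ∎
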